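# A Discrete-Time Proof of Convergence for Cooperative Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn and Lee give a Kullback–Leibler convergence guarantee for DfD, a Langevin sampler for a mixture of locally trained diffusion models. Their argument imports a Fokker–Planck analysis of the sampler and a log-Sobolev theorem for mixtures. We replace both with two short computations: the gradient step removes a little Gaussian noise from the target, and the noise step restores it while contracting the divergence. We recover their constants, with half as many iterations.

The printed statement needs two qualifications, which we establish by counterexample. The target cannot move arbitrarily (the assumptions in their appendix hold it fixed), and the step-size exponent must satisfy $p\ge 3/2$. We prove the fixed-target guarantee for every such $p$, and give corrected guarantees for smaller exponents and for moving targets.

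## 1 Introduction

DfD [1] generates synthetic data by running the unadjusted Langevin algorithm (ULA) on a mixture of distributions held by different clients. Its main theorem [1, Theorem 4.5] specifies step sizes and an iteration count that bring the Kullback–Leibler (KL) divergence to the mixture below a tolerance $\delta$.

The proof in [1] has three layers. The Bakry–Émery criterion gives a log-Sobolev inequality (LSI) for each client. The theorem of [3] transfers it to the mixture. A differential inequality from [2] then controls one step of ULA. All three are cited without proof.

In this work, we use the fact that the hypotheses make the target a Gaussian mixture. The same mixture with a slightly smaller variance is then an explicit reference distribution for the middle of a ULA step. Our contributions are as follows:

- We prove the guarantee from two lemmas, each with a short and complete proof. No stochastic differential equation, LSI or transport theorem is invoked. This settles $p\ge2$, the exponents that the estimates in [1] support.
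- We sharpen one estimate to reach $p\ge3/2$, and show that the printed guarantee fails for every $1\le p<3/2$.
- We show that it also fails for general moving targets, and supply the missing term.

## 2 Related Works

**ULA under isoperimetry.** Vempala and Wibisono [2] interpolate a step by a diffusion, derive its Fokker–Planck equation, and control the error using the LSI and Talagrand's inequality. The shortest route we know to a guarantee of this type replaces Talagrand's inequality by an integration by parts [4], and obtains the mixture LSI from a Lipschitz transport map [5]. It still needs the interpolation and a separate LSI theorem. Its bias bound is of first order in the step size, which does not suffice for $p<2$. Second-order bounds are proved by other means in [6], and moving targets are studied in [7].

**Splitting and half-denoising.** Separating the gradient step from the noise step is standard; see [8] and [2, Lemma 8]. Hyvärinen [9] observed that the gradient step approximately removes Gaussian noise from the target, and Beyler and Bach [10] quantified this. Lemma 4.1 is a KL form of that observation for arbitrary input laws. Related Jacobian computations appear in [11], and the Donsker–Varadhan inequality is used to absorb errors in [12].

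**Contraction under Gaussian noise.** Such contraction is often deduced from an LSI [13]. Lemma 4.2 instead uses the entropic-stability argument of Chen and Eldan [14], written for Gaussian mixtures without stochastic calculus. That idea is theirs. Our contribution is the estimate in Lemma 4.1, its refinement, and the combination of the two lemmas.

## 3 Preliminaries

### 3.1 Setting

We count iterations forward, so our index $k$ is the index $T-k$ of [1]. Write $s=(1-\bar\alpha)/2\in(0,\tfrac12]$, where $1-\bar\alpha$ is the noise level. The target is $\pi=\sum_{i=1}^K w_ip_i$ on $\mathbb R^d$, and ULA is

$$x_{k+1}=x_k+\eta_k\nabla\log\pi(x_k)+\sqrt{2\eta_k}\,Z_k,\qquad Z_k\sim\mathcal N(0,I).$$

Let $\mu_k$ be the law of $x_k$ and $H_k=\mathrm{KL}(\mu_k\|\pi)$, with $H_0<\infty$. The assumptions of [1, Appendix C] are the following.

**Assumption 3.1** (Well-trained models). Each $p_i\propto\exp(-|\epsilon_i|^2)$, where $\nabla\epsilon_i=I/\sqrt{1-\bar\alpha}$.

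This is Eq. (11) of [1] with $\lambda=2$, together with Remark 4.2 there, which Corollary C.4 uses as an equality.

**Assumption 3.2** (Bounded dissimilarity). For some $\kappa>0$, $\chi^2(p_i\|p_j)\le\kappa$ for all $i,j$.

**Assumption 3.3** (Fixed target). The target does not change during the steps analyzed.

*Remark 3.4.* The notation of [1] lets the target depend on time, but the proof does not. Its hypothesis (A5) requires $\gamma_t\le\gamma_\tau\le L_\tau\le L_t$ throughout a step, for the LSI and smoothness constants. Corollaries C.4 and C.5 give $\gamma_t=L_t=2/(1-\bar\alpha_t)$, so the noise level is constant. The inequality imported from [2] also concerns a fixed target. We remove Assumption 3.3 in Section 4.3.

### 3.2 Gaussian Form of the Target

Under Assumption 3.1, each $\epsilon_i$ is affine, so $p_i=\mathcal N(\sqrt s\,m_i,sI)$ for some $m_i$. Since $1+\chi^2(p_i\|p_j)=e^{|m_i-m_j|^2}$, Assumption 3.2 reads

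$$|m_i-m_j|^2\le\Lambda:=\log(1+\kappa).$$

Define

$$\pi_\sigma=\sum_iw_i\,\mathcal N(m_i,\sigma I),\qquad N_t=\mathcal N(0,tI),\qquad\gamma=e^{-\Lambda/4}.$$

Dividing $x$ by $\sqrt s$ preserves KL divergence. It turns the target into $\pi_1$ and the step size into $h_k=\eta_k/s$. A step of size $h$ becomes

$$\mu\longmapsto(\Phi_\#\mu)*N_{2h},\qquad\Phi(x)=x+h\nabla\log\pi_1(x),\tag{1}$$

where $\Phi_\#\mu$ is the image of $\mu$ under $\Phi$.

*Remark 3.5.* Assuming only the conclusions of Corollaries C.4 and C.5 would be no more general. Suppose a density $e^{-V}$ with mean $m$ has LSI and smoothness constants both equal to $L$. Integration by parts and the Poincaré inequality give
$$\mathbb E|\nabla V-L(x-m)|^2=\mathbb E\Delta V-2Ld+L^2\,\mathbb E|x-m|^2\le0,$$
so the density is Gaussian.

### 3.3 The Guarantee of Hahn and Lee

The constants of [1] are

$$0<\varsigma<\frac{\sqrt3}4,\quad B=\frac32-8\varsigma^2,\quad\tilde\kappa=\frac{2}{3e^\Lambda(1+\Lambda)},\quad\rho=\varsigma\tilde\kappa,\quad v=B\tilde\kappa\eta_0.$$

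Theorem 4.5 there asserts that $H_n<\delta$ whenever

$$\delta\ge\frac{36\,d\zeta\eta_0s}{v},\qquad n\ge\frac{2s}{v}\log\frac{2H_0}{\delta},\tag{2}$$

and $\eta_k\le\min\{v\delta/(36d\zeta s),\ \rho s^p\}$. Its proof takes $\zeta=\varsigma$, $p\ge1$, and nondecreasing step sizes.

## 4 Proposed Analysis

### 4.1 Two Halves of a Step

We follow the reference distribution along $\pi_1\to\pi_{1-2h}\to\pi_1$. All proofs are in Appendix A.

**Lemma 4.1** (Gradient step). *Let $0<h<\frac12$ and $b=h^2/(1-2h)$. For every $\mu$,*

$$\mathrm{KL}(\Phi_\#\mu\,\|\,\pi_{1-2h})\le\left(1+\tfrac43b\right)\mathrm{KL}(\mu\|\pi_1)+b\,(d+\kappa).$$

**Lemma 4.2** (Noise step). *Let $0<h<\frac12$. For every $\nu$,*

$$\mathrm{KL}(\nu*N_{2h}\,\|\,\pi_1)\le(1-2\gamma h)\,\mathrm{KL}(\nu\|\pi_{1-2h}).$$

### 4.2 Convergence Guarantee

The first half of a step loses order $h^2$, and the second gains order $h$. Iterating gives the theorem.

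**Theorem 4.3** (Convergence of DfD). *Let Assumptions 3.1–3.3 hold, and let $0<\eta_0\le\eta_k\le\rho s^p$. Then (2) implies $H_n<\delta$ in each of the following cases:*

1. *$p\ge1$ and $\zeta\ge\varsigma s^{p-2}/10$. This includes $\zeta=\varsigma$ for all $p\ge2$.*
2. *$p\ge3/2$ and $\zeta=\varsigma$.*

*In both cases, half the iteration count in (2) suffices.*

The other step-size restriction of [1], $\eta_k\le v\delta/(36d\zeta s)$, is not needed. Table 1 compares the ingredients of the proofs.

Table 1: Ingredients of each route.

| | Contraction | Discretization error |
|---|---|---|
| Hahn and Lee [1–3] | Bakry–Émery; Poincaré inequality and defective LSI for mixtures; tightening | Diffusion interpolation; Fokker–Planck equation; Talagrand's inequality |
| Streamlined [2, 4, 5] | Gaussian LSI; Lipschitz transport along the heat flow | Diffusion interpolation; Fokker–Planck equation; Fisher information bound |
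| This work | Hoeffding's lemma; de Bruijn's identity | Change of variables; Jensen's inequality |

### 4.3 Moving Targets

Now let step $k$ use a target $\pi^{(k)}$ that satisfies Assumptions 3.1 and 3.2 with variance $s_k$. Put $H_k=\mathrm{KL}(\mu_k\|\pi^{(k)})$ and $s=\max_{k\le n}s_k$, and define

$$\varepsilon_k=\frac{\gamma\eta_k}{2s_k},\qquad\Delta_k=\log\mathbb E_{\pi^{(k)}}\Big[\big(\pi^{(k)}/\pi^{(k+1)}\big)^{1/\varepsilon_k}\Big].$$

The quantity $\Delta_k\ge0$ is a multiple of a Rényi divergence, and it vanishes if the target does not move.

**Theorem 4.4** (Moving targets). *If $p\ge1$ and $0<\eta_0\le\eta_k\le\rho s_k^p$, then for $n\ge1$,*

$$H_n\le e^{-nv/(2s)}H_0+5d\varsigma s^{p-1}/\gamma+\max_{k<n}\Delta_k.$$

*In particular, for $p\ge2$ and $\zeta=\varsigma$, condition (2) implies $H_n<\delta$ provided every $\Delta_k\le\delta/3$.*

## 5 Counterexamples

Both qualifications are needed, even for identical clients and the initialization $\mathcal N(0,I)$ used by DfD.

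**Proposition 5.1** (Failure of the unqualified statement). *With $\zeta=\varsigma$, the assertion in Section 3.3 is false*

1. *for each $1\le p<3/2$, with a fixed target;*
2. *for each $p\ge1$, if the target may follow an arbitrary diffusion schedule.*

## 6 Limitation and Discussion

Our proof uses the Gaussian form of the components, so it does not replace [2] or [3] for general distributions. That form is forced by the hypotheses of [1]. Neither analysis covers trained networks whose Jacobians only approximately satisfy Assumption 3.1.

The implemented DfD algorithm changes its noise level at every step. Theorem 4.4 is the relevant statement for it, and the terms $\Delta_k$ can be large or infinite for a fast schedule.

## 7 Conclusion

The convergence guarantee for DfD follows from comparing the middle of each step with a slightly less noisy mixture. For a fixed target, the guarantee of [1] holds at all noise levels, with its printed constants, for $p\ge3/2$ and for no $p\in[1,3/2)$.

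# Appendix

## A Proofs

We use the chain rule, joint convexity and invariance under bijections of KL divergence, together with three standard facts.

- **Donsker–Varadhan inequality (DV),** a consequence of Jensen's inequality: $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^f$. In particular, $\mathrm{KL}(\mu\|\pi_\sigma)<\infty$ implies that $\mu$ has a finite second moment.
- **Hoeffding's lemma:** if $X$ takes values in an interval of length $D$, then $\log\mathbb Ee^{X-\mathbb EX}\le D^2/8$.
- **De Bruijn's identity** [13, Proposition 1.5]: if $\mathrm{KL}(\nu\|\pi)<\infty$ and $\pi$ has a finite fourth moment, then for $t>0$,
$$\frac{d}{dt}\mathrm{KL}(\nu*N_t\|\pi*N_t)=-\frac12\,\mathbb E_{\nu*N_t}\Big|\nabla\log\frac{\nu*N_t}{\pi*N_t}\Big|^2.$$

In both lemmas we may assume that the divergence on the right is finite.

### A.1 Proof of Lemma 4.1

*Proof.* Let $\varphi_i$ be the density of $\mathcal N(m_i,I)$. At a point $x$, put $z_i=x-m_i$, and let $\langle\cdot\rangle$ denote the average over $i$ with weights $\tilde w_i=w_i\varphi_i(x)/\pi_1(x)$. Let $g=\langle z\rangle$, and let $C\succeq0$ be the covariance of $z$ under these weights. Its trace is

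$$\tau=\tfrac12\sum_{i,j}\tilde w_i\tilde w_j|m_i-m_j|^2\le\Lambda/2.$$

Differentiation gives $\Phi(x)=x-hg$ and $\nabla\Phi=(1-h)I+hC$. Thus $\Phi$ is the gradient of a smooth, strongly convex function, hence a diffeomorphism of $\mathbb R^d$. Changing variables,

$$\mathrm{KL}(\Phi_\#\mu\|\pi_{1-2h})=\mathrm{KL}(\mu\|\pi_1)+\mathbb E_\mu\ell,\qquad e^{-\ell}=\frac{(\pi_{1-2h}\circ\Phi)\,\det\nabla\Phi}{\pi_1}.\tag{3}$$

Put $a=h/(1-2h)$ and $W_i=z_i\cdot(z_i-g)$, so that $\langle W\rangle=\tau$. Since

$$\frac{|z_i|^2}2-\frac{|z_i-hg|^2}{2(1-2h)}=-aW_i-\frac b2|g|^2\qquad\text{and}\qquad\frac{(1-h)^2}{1-2h}=1+b,$$

we obtain

$$\ell=\frac b2|g|^2-\frac d2\log(1+b)+\underbrace{a\tau-\log\det\Big(I+\frac{hC}{1-h}\Big)}_{r}-\underbrace{\log\big\langle e^{-a(W-\tau)}\big\rangle}_{J}.\tag{4}$$

This function grows at most quadratically, so it is $\mu$-integrable.

Jensen's inequality gives $J\ge0$. The determinant is at least $1+h\tau$, and $a-h=2b$, so

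$$r\le a\tau-h\tau+\tfrac12h^2\tau^2\le b\,(\Lambda+\Lambda^2/8)\le b\kappa.\tag{5}$$

By Jensen's inequality again,

$$\mathbb E_{\pi_1}e^{3|g|^2/8}\le\mathbb E_{\pi_1}\big\langle e^{3|z|^2/8}\big\rangle=\sum_iw_i\,\mathbb E_{\varphi_i}e^{3|z_i|^2/8}=2^d.$$

As $\frac43\log2<1$, DV yields $\frac12\mathbb E_\mu|g|^2\le\frac43\mathrm{KL}(\mu\|\pi_1)+d$. Substituting these bounds into (3) and (4) proves the lemma. $\square$

### A.2 Proof of Lemma 4.2

*Proof.* Put $\sigma=1-2h$. For $t>0$, let $\nu^y$ and $\pi^y$ be the conditional laws of $X$ given $X+\sqrt t\,Z=y$, under the priors $\nu$ and $\pi_\sigma$ respectively. By the chain rule, the divergence lost by time $t$ is

$$G(t):=\mathrm{KL}(\nu\|\pi_\sigma)-\mathrm{KL}(\nu*N_t\|\pi_{\sigma+t})=\mathbb E_{y\sim\nu*N_t}\mathrm{KL}(\nu^y\|\pi^y).$$

The law $\pi^y$ is a mixture of the Gaussians $\mathcal N\big(\frac{\sigma y+tm_i}{\sigma+t},\frac{\sigma t}{\sigma+t}I\big)$. Hoeffding's lemma, applied to their means, gives for all $\theta\in\mathbb R^d$

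$$\log\mathbb E_{\pi^y}e^{\theta\cdot(X-\mathbb E_{\pi^y}X)}\le\frac{\xi|\theta|^2}2,\qquad\xi=\frac{\sigma t}{\sigma+t}+\frac{\Lambda t^2}{4(\sigma+t)^2}.$$

Let $D(y)=\mathbb E_{\nu^y}X-\mathbb E_{\pi^y}X$. Applying DV with $\theta=D(y)/\xi$ gives $|D(y)|^2\le2\xi\,\mathrm{KL}(\nu^y\|\pi^y)$.

Differentiating the Gaussian kernel shows that $\nabla\log\frac{\nu*N_t}{\pi_{\sigma+t}}=D/t$. De Bruijn's identity therefore gives

$$G'(t)=\frac{\mathbb E_{\nu*N_t}|D|^2}{2t^2}\le\frac{\xi}{t^2}G(t)=\frac{c'(t)}{c(t)}G(t),\qquad c(t)=\frac t{\sigma+t}\,e^{-\Lambda/(4(\sigma+t))}.$$

So $G/c$ is nonincreasing. As $t\to\infty$, we have $c(t)\to1$. Also, by joint convexity, $\mathrm{KL}(\nu*N_t\|\pi_{\sigma+t})\le\mathbb E|X-X'|^2/(2t)\to0$, where $X\sim\nu$ and $X'\sim\pi_\sigma$ are independent. Hence $G(t)\ge c(t)\,\mathrm{KL}(\nu\|\pi_\sigma)$ for all $t>0$. Take $t=2h$, where $c(t)=2\gamma h$. $\square$

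### A.3 Proof of Theorem 4.3

#### A.3.1 Case 1

*Proof.* We have $h_k\le\rho s^{p-1}\le\rho<0.3\gamma$. So at step $k$, $b\le\frac52h_k^2\le\frac34\gamma h_k$. By (1) and the two lemmas,

$$H_{k+1}\le(1-2\gamma h_k)\Big[(1+\gamma h_k)H_k+\tfrac52(d+\kappa)h_k^2\Big].$$

Since $(d+\kappa)h_k\le de^\Lambda\varsigma\tilde\kappa s^{p-1}\le\frac23d\varsigma s^{p-1}$, this gives

$$H_{k+1}\le(1-\gamma h_k)H_k+\gamma h_kM,\tag{6}$$

with $M=\frac53d\varsigma s^{p-1}/\gamma$. Note that $B\tilde\kappa\le\gamma$, so $v\le\gamma\eta_0$ and $\gamma h_k\ge v/s$. Subtracting $M$ from (6) and iterating,

$$H_n\le e^{-nv/s}H_0+M.\tag{7}$$

The first term is at most $\delta/2$ once $n\ge\frac sv\log\frac{2H_0}\delta$. For the second, (2) gives

$$\delta/2\ge18d\zeta s/\gamma\ge1.8\,d\varsigma s^{p-1}/\gamma>M.\qquad\square$$

#### A.3.2 Case 2

This case is needed only for $3/2\le p<2$. The argument of [1] does not reach that range: its Lemma C.8 deduces $\eta L^2\le\varsigma$ from $\eta\le\varsigma/L^p$, where $L=1/s\ge2$, and this requires $p\ge2$. We keep the two negative terms of (4) that were discarded above.

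*Proof.* By Case 1 we may assume $s^{p-2}>10$, and hence $\sqrt s<1/10$. Fix a step $h=h_k\le\varsigma\tilde\kappa\sqrt s$ and use the notation of A.1, so that $a\le\frac54h$. Unmarked expectations are under $\pi_1$. Put

$$q=\frac1{\gamma h},\qquad u=qb=\frac a\gamma,\qquad\omega=(1+\Lambda)e^{3\Lambda/4}\ge\max\{1,3\Lambda\}.$$

Since $\tilde\kappa=2\gamma/(3\omega)$,

$$u\omega\le\tfrac56\varsigma\sqrt s\le\tfrac1{25},\qquad\text{and so}\qquad20\Lambda b\le40\Lambda u\le1.\tag{8}$$

With $Q=\langle|z|^2\rangle=|g|^2+\tau$, identity (4) becomes

$$q\ell=\tfrac u2Q+20\Lambda u\,U+\text{const},\qquad U=\frac{r-b\tau/2-J}{20\Lambda b}.$$

*Step 1: an exponential moment of $U$.* We have $r\ge a\tau-\frac{h\tau}{1-h}\ge b\tau/2$. Together with (5), this gives

$$|U|\le\frac1{20}+\frac\Lambda{160}+\frac J{20\Lambda b}.$$

The inequality $e^y\le y+e^{y^2}$ gives $e^J\le\langle e^{a^2(W-\tau)^2}\rangle$. Also $(W-\tau)^2\le2W^2+\Lambda^2/2$ and $W_i=\sum_j\tilde w_j\,z_i\cdot(m_j-m_i)$. Two applications of Jensen's inequality yield

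$$e^{J/(20\Lambda b)}\le\big\langle e^{(W-\tau)^2/(16\Lambda)}\big\rangle\le e^{\Lambda/32}\sum_{i,j}\tilde w_i\tilde w_j\,e^{(z_i\cdot(m_j-m_i))^2/(8\Lambda)}.$$

By Cauchy–Schwarz for the measure $w_iw_j\varphi_i(x)\,dx$, the expectation of the double sum is at most

$$\Big(\sum_jw_j\int\frac{\varphi_j^2}{\pi_1}\Big)^{1/2}\Big(\sum_{i,j}w_iw_j\,\mathbb E_{\varphi_i}e^{(z_i\cdot(m_j-m_i))^2/(4\Lambda)}\Big)^{1/2}\le e^{\Lambda/2}\,2^{1/4}.$$

For the first factor we used $\int\varphi_j^2/\pi_1\le\sum_iw_i\int\varphi_j^2/\varphi_i\le e^\Lambda$. For the second, $z_i\cdot(m_j-m_i)$ is a centered Gaussian of variance at most $\Lambda$ under $\varphi_i$. Altogether, $\mathbb Ee^{|U|}\le\frac32e^\Lambda$.

*Step 2: symmetrization.* The functional $S(f)=\log\mathbb Ee^f+\log\mathbb Ee^{-f}$ is convex and unchanged by adding a constant to $f$. Jensen's inequality gives $\mathbb Ee^{\pm uQ}\le(1\mp2u)^{-d/2}$, so

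$$S(uQ)\le-\tfrac d2\log(1-4u^2)\le4du^2.$$

For $0\le\theta\le1$, the bound $\log y\le y-1$ and the power series of $\cosh$ give

$$S(\theta U)\le2\,\mathbb E(\cosh\theta U-1)\le\theta^2\,\mathbb Ee^{|U|}.$$

By (3), $\mathbb Ee^{-\ell}=1$. Since $q\ge1$, it follows that $\mathbb Ee^{-q\ell}\ge1$. Hence, using (8),

$$\begin{aligned}\log\mathbb Ee^{q\ell}\le S(q\ell)&\le\tfrac12S(uQ)+\tfrac12S(40\Lambda u\,U)\\&\le u^2\big(2d+1200\Lambda^2e^\Lambda\big)\\&\le136\,de^\Lambda(u\omega)^2\le95\,d\varsigma^2se^\Lambda=:M.\end{aligned}$$

*Step 3: conclusion.* DV gives $\mathbb E_{\mu_k}\ell\le\gamma h\,(H_k+M)$. By (3) and Lemma 4.2, both (6) and (7) hold with this $M$. Finally, $B\varsigma=\frac32\varsigma-8\varsigma^3\le\frac14$, so (2) gives

$$\frac\delta2\ge\frac{18d\varsigma s}{B\tilde\kappa}\ge108\,d\varsigma^2se^\Lambda>M.\qquad\square$$

### A.4 Proof of Theorem 4.4

*Proof.* Let $M=\frac53d\varsigma s^{p-1}/\gamma$. Since $s_k\le s$, inequality (6) gives

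$$\mathrm{KL}(\mu_{k+1}\|\pi^{(k)})\le(1-2\varepsilon_k)H_k+2\varepsilon_kM.$$

Apply DV to $\varepsilon_k^{-1}\log(\pi^{(k)}/\pi^{(k+1)})$. This is the usual weak triangle inequality for KL divergence (cf. [15]). Since $\varepsilon_k\le\frac12$, it yields

$$H_{k+1}\le(1+\varepsilon_k)\,\mathrm{KL}(\mu_{k+1}\|\pi^{(k)})+\varepsilon_k\Delta_k\le(1-\varepsilon_k)H_k+\varepsilon_k(3M+\Delta_k).$$

Iterating with $\varepsilon_k\ge v/(2s)$ proves the bound. Under the additional hypotheses, its three terms are at most $\delta/2$, $5\delta/36$ and $\delta/3$, whose sum is less than $\delta$. $\square$

### A.5 Proof of Proposition 5.1

*Proof.* Fix $\kappa>0$, and let every client have law $\mathcal N(0,s_kI)$ at step $k$, in the original coordinates. Then $\mu_k=\mathcal N(0,V_kI)$, where

$$V_0=1,\qquad V_{k+1}=(1-h_k)^2V_k+2h_ks_k,\qquad h_k=\eta_k/s_k,$$

and

$$H_k=\frac d2\Big(\frac{V_k}{s_k}-1-\log\frac{V_k}{s_k}\Big).$$

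*Part 1.* Take $s_k=s$, $\eta_k=\rho s^p$ and $\delta=36d\varsigma s/(B\tilde\kappa)$. The printed conditions on $\delta$ and $\eta_k$ hold with equality. As in [2, Example 1], $V_k/s\to1/(1-h/2)$ with $h=\rho s^{p-1}$. Hence

$$\lim_{n\to\infty}H_n=\frac d2\sum_{j\ge2}\Big(1-\frac1j\Big)\Big(\frac h2\Big)^j\ge\frac{d\rho^2s^{2p-2}}{16}.$$

If $p<3/2$, this exceeds $\delta$ for all sufficiently small $s$.

*Part 2.* Take the diffusion schedule $\beta_t\equiv\frac12$, so that $s_k=(1-2^{-(T-k)})/2$, and let $n=T-1$. Choose $\eta_k=\rho4^{-p}$ and $\delta=18d\varsigma/(B\tilde\kappa)$. These satisfy the printed conditions at every noise level. Fix $\varsigma$ so small that $\delta<d/25$. Since $H_0<d$ for all $T$, the condition on $n$ holds when $T$ is large.

If $V_k\ge s_k$, then $V_{k+1}\ge(1+h_k^2)s_k\ge s_k\ge s_{k+1}$. By induction, $V_n\ge s_{n-1}=\frac38$, whereas $s_n=\frac14$. Therefore

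$$H_n\ge\frac d2\Big(\frac12-\log\frac32\Big)>\frac d{25}>\delta.\qquad\square$$
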